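# Sharp nuisance conditions for estimating long-term effects when treatment is missing from the target study

Claude

*Autonomous unpublished manuscript*

**Abstract.** A long-term treatment effect can be identified by linking a trial that records treatment and a post-treatment exposure to a target study that records the exposure and the outcome. Wen and Sarvet (2025) estimate this effect efficiently under a Donsker condition and six conditions on products of nuisance errors. We ask how far these conditions can be weakened in their setting of discrete covariates. We construct a bounded estimator with the same efficient limit that needs no Donsker condition and discounts nuisance errors outside rare cells. The trial may be much smaller than the target study. Given the accuracy of the regressions, the accuracy of the weights and the numbers of cells, we then find the minimax rate and a necessary and sufficient condition for efficient estimation. For a small trial and unrestricted nuisance functions, we also obtain the minimax risk with its exact constant.

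## 1. Introduction

Many treatments are judged by outcomes that occur long after a trial has closed. Registries and surveys record such outcomes, but often not the treatment. Wen and Sarvet (2025), hereafter WS, identify a long-term effect by joining the two sources through an exposure measured in both. Their Theorem 4 shows that a targeted estimator is asymptotically normal and efficient. Its main requirement is that six products, each of a regression error and a weight error, vanish faster than $n^{-1/2}$.

This requirement is demanding, because several nuisance functions must be learned from the trial. In this paper we replace it by a sharp one. Suppose there are $K$ covariate strata, $J$ exposure levels, $n_0$ target units and $n_1$ treated trial units. Let the regressions have error $\varepsilon$ and the weights error $\delta$. We show that the product $\varepsilon\delta$ can be replaced by
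$$
\mathcal B_n=(\delta\wedge\kappa_0)(\varepsilon\wedge\kappa_0)+(\delta\wedge\kappa_1)(\varepsilon\wedge\delta\wedge\kappa_1),
\qquad \kappa_0^2=\frac{KJ}{n_0\log n_1},\quad \kappa_1^2=\frac{K}{n_1\log n_1},
\tag{1}
$$
and that efficient estimation is possible if and only if $\mathcal B_n=o(n_1^{-1/2})$.

### 1.1 Related literature.

The estimand is closely related to the surrogate index of Athey et al. (2019); see Chen and Ritzwoller (2023) for its efficiency theory. Removing Donsker conditions by cross-fitting is standard (Chernozhukov et al., 2018), and we use separate folds for separate nuisances as in Newey and Robins (2018).

Balakrishnan et al. (2023) introduced minimax problems in which only the accuracy of pilot estimates is known. Without further structure, product remainders are then optimal for average treatment effects (Jin and Syrgkanis, 2024). Improvements are known under smoothness (Robins et al., 2008; Bonvini et al., 2024) or with information about the learner (Gu et al., 2026). We use neither.

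The closest results concern a single study with $d$ discrete strata and no pilots. Zeng et al. (2024) proved the lower bound $n^{-1}+\{d/(n\log n)\}^2$ for the average treatment effect, and Tan and Syrgkanis (2026) matched its order. Ma et al. (2021) use a Chebyshev correction in a related bandit problem. Our results cover a nested functional, two samples of unequal size and pilots of given accuracy. They also give efficient limits and exact constants.

Bias correction by approximation, and the dual lower bounds, come from Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). We also borrow the damping of unbiased estimators (Orlitsky et al., 2016), complex-analytic duality (Polyanskiy and Wu, 2019) and the square-root comparison of Poisson and Gaussian mixtures (Teh and Polyanskiy, 2023). The extremal functions we use are classical (Boas, 1954).

### 1.2 Motivating examples.

*Example 1.* WS link a smoking cessation trial to a larger national survey. Full mediation is more credible when the exposure is a history of smoking status. Twelve weekly indicators already give $J=4096$ levels.

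*Example 2.* A trial is linked to insurance claims, and adjustment is made for combinations of diagnosis codes. Then $K$ is large, and many strata contain target units but no trial participant.

### 1.3 Organization of the paper.

Sections 2 and 3 describe the data and the design. Section 4 gives the estimator and the results, and Section 5 discusses their limits. All proofs are in the appendices.

## 2. Data structure

### 2.1 Notations.

Let $L$ be baseline covariates and $M$ the exposure, both discrete, and let $Y\in[0,1]$ be the outcome. We call a value $l$ of $L$ a *stratum*, and a value $x=(l,m)$ of $X=(L,M)$ a *cell*. Fix a treatment level $a$. Let $P$ be the law of $(X,Y)$ in the target study, and $Q$ the law of $X$ in arm $a$ of the trial. Their cell and stratum probabilities are $p_x,p_l$ and $q_x,q_l$. We write $Ph$ for an expectation and $\|h\|_P^2=Ph^2$.

Put $(Th)(l)=\sum_m q(m\mid l)h(l,m)$. The two regressions and the two weights are
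$$
\mu(x)=E_P(Y\mid X=x),\qquad \nu=T\mu,\qquad w(x)=\frac{q(m\mid l)}{p(m\mid l)},\qquad r(l)=\frac{p_l}{q_l}.
$$
WS write $T_1,T_2$ for $\mu,\nu$. Where $p_x=0$, we set $w=0$ and let $\mu$ take any specified value in $[0,1]$. Where $q_l=0$, we set $r=0$. A dot denotes the error of a pilot estimate, as in $\dot w=\hat w-w$.

**Assumption 1 (Positivity).** For fixed known $B_0,B_1\ge2$, we have $p_l\le B_1q_l$ and $p_l\,q(m\mid l)\le B_0p_x$ in every cell.

Thus $w\le B_0$, $r\le B_1$ and $r(l)q_x=w(x)p_x$.

### 2.2 Target estimand.

Under their causal assumptions, WS (Theorem 1) identify the mean counterfactual outcome in the target population as
$$
\Psi=P\nu=P(w\mu)=Q(r\mu).
$$
Its efficient influence function has the components $\varphi_0=w(Y-\mu)+\nu-\Psi$ and $\varphi_1=r(\mu-\nu)$.

## 3. On study design

We observe independent random samples of size $n_0$ from $P$ and $n_1$ from $Q$, with empirical laws $\mathbb P$ and $\mathbb Q$. This is the design of WS, conditional on study and arm membership. Limits are taken as $n_1\to\infty$ with $n_1=O(n_0)$, and the laws may change with $n_1$. The efficient variance is
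$$
v_n=P\varphi_0^2/n_0+Q\varphi_1^2/n_1 .
$$

## 4. Efficient estimation

### 4.1 A filtered one-step estimator.

A *filter of type $\sigma$* is an entire function $f$, real on the real line, with $f(0)=1$ and $|f(z)|\le 9e^{\sigma|\operatorname{Im}\sqrt z|}$. Our default filter is
$$
f(z)=\left\{\frac{\sin(\sigma\sqrt z/2)}{\sigma\sqrt z/2}\right\}^2 .
$$
Fix an integer $V\ge4$, put $\eta=1/V$, and define
$$
g(k)=(1-\eta)^k\,\frac{d^k}{dz^k}\{e^zf(z)\}\Big|_{z=0}.
$$
Given $N$ observations with average $\bar Z$ and a pilot value $z_0$, the *filtered mean* is $\{1-g(N)\}\bar Z+g(N)z_0$. It equals $z_0$ when $N=0$. The coefficients $g(k)$ are chosen so that errors at small positive counts offset, in expectation, most of the error at count zero.

**Algorithm 1.** Split each sample into $V$ equal folds, discarding fewer than $V$ units if necessary. For $v=1,\dots,V$:

1. From fold $v+1$ (modulo $V$), or from external data, obtain pilots $\hat\mu,\hat\nu\in[0,1]$, $\hat w\in[0,B_0]$ and $\hat r\in[0,B_1]$.
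2. From the other $V-2$ folds of sample $j$, retain an independent Poisson number of units with mean $\tau_j=(1-3\eta)n_j$.
3. Let $\tilde\mu(x)$ be the filtered mean of $Y$ over retained target units in cell $x$, with pilot $\hat\mu(x)$.
4. In version (a), set $\nu^\dagger=\hat\nu$. In version (b), let $\nu^\dagger(l)$ be the filtered mean of $\hat w(X)Y$ over retained target units in stratum $l$, with pilot $\hat\nu(l)$.
5. Let $\tilde\nu(l)$ be the filtered mean of $\tilde\mu(X)$ over retained trial units in stratum $l$, with pilot $\nu^\dagger(l)$.
6. With $\mathbb P_v,\mathbb Q_v$ the empirical laws of fold $v$, compute
$$\tilde\Psi_v=\mathbb P_v\{\hat w(Y-\tilde\mu)+\tilde\nu\}+\mathbb Q_v\{\hat r(\tilde\mu-\tilde\nu)\}.$$

The estimator $\hat\Psi$ is the average of the $\tilde\Psi_v$, truncated to $[0,1]$. If step 2 ever requests more units than are available, set $\hat\Psi=1/2$. Steps 3 and 4 use a filter of type $\sigma_0$. Step 5 uses filters of type $\sigma_1$, which may depend on the stratum and on the pilot fold.

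### 4.2 Asymptotic properties.

Define the discount factors $\rho_0(x)=(1+\sigma_0^2n_0p_x)^{-1}$ and $\rho_1(l)=(1+\sigma_1^2n_1q_l)^{-1}$. The mass of rare cells and strata is measured by
$$
U=\sum_x\frac{p_x+\hat r(l)^2q_x}{1+n_0p_x}+\sum_l\frac{q_l}{1+n_1q_l}.
$$

**Theorem 1.** *Let Assumption 1 hold, with finite or countable supports. Use version (a) with default filters and $\sigma_0=\sigma_1=\sigma\ge1$. Suppose that in each fold*

*(i) $(n_1/n_0)\|\dot w\|_P^2+\|\dot r\|_Q^2+e^{\sigma^2/2}U=o_p(1)$;*

*(ii) $P(\rho_0|\dot w\dot\mu|)+Q\{\rho_1|\dot r|(|\dot\nu|+\rho_0|\dot\mu|)\}=o_p(n_1^{-1/2})$.*

*Then*
$$
\hat\Psi-\Psi=\mathbb P\varphi_0+\mathbb Q\varphi_1+o_p(n_1^{-1/2}).\tag{2}
$$
*If also $\liminf n_1v_n>0$, then $(\hat\Psi-\Psi)/\sqrt{v_n}\rightsquigarrow N(0,1)$.*

**Remark 1 (Comparison with Theorem 4 of WS).** Since $\hat r^2q_x\le2B_0B_1p_x+2\dot r^2q_x$,
$$
U\lesssim P(1+n_0p_X)^{-1}+Q(1+n_1q_L)^{-1}+\|\dot r\|_Q^2.\tag{3}
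$$
For a fixed law and $\sigma=1$, dominated convergence shows that (i) holds whenever the weights are consistent. Because $\rho_0,\rho_1\le1$, condition (ii) holds whenever
$$\|\dot w\|_P\|\dot\mu\|_P+\|\dot r\|_Q(\|\dot\nu\|_Q+\|\dot\mu\|_Q)=o_p(n_1^{-1/2}).$$
This is the content of the six conditions of WS when the probabilities forming the weights, and their estimates, are bounded away from zero. Theorem 1 therefore reaches their limit with no Donsker condition and with every product discounted cell by cell. It does not assume that the pilot regressions are consistent.

We next determine what accuracy is necessary. Let $D=\max(K,\,KJn_1/n_0)$ be the effective number of cells.

**Assumption 2 (Number of cells).** $L$ has $K\ge3$ levels, $M$ has $J\ge2$ levels, and $D\le n_1^{1-\gamma}$ for a fixed $\gamma>0$.

Call nonrandom pilots *admissible* if they have the ranges in step 1 and $\hat r\ge1/B_1$. For $\varepsilon,\delta\in[n_1^{-1/2},\infty]$, let $\mathcal M(\varepsilon,\delta)$ be the set of pairs $(P,Q)$ that satisfy Assumption 1 and
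$$
\|\dot\mu\|_P,\ \|\dot\mu\|_Q,\ \|\dot\nu\|_Q\le\varepsilon,\qquad \|\dot w\|_P,\ \|\dot r\|_Q\le\delta .
$$
Estimators may use the pilots and the radii. The minimax risk is
$$
\mathcal R_n(\varepsilon,\delta)=\sup_{\text{admissible pilots}}\ \inf_{\hat\Psi}\ \sup_{\mathcal M(\varepsilon,\delta)}E(\hat\Psi-\Psi)^2 .
$$

**Theorem 2.** *Under Assumption 2, with $\mathcal B_n$ as in (1),*
$$\mathcal R_n(\varepsilon,\delta)\asymp n_1^{-1}+\mathcal B_n^2 .$$
*Moreover, the following are equivalent.*

*(i) $\mathcal B_n=o(n_1^{-1/2})$.*

*(ii) For every sequence of admissible pilots, some estimator satisfies $(\hat\Psi-\Psi)/\sqrt{v_n}\rightsquigarrow N(0,1)$ along every sequence in $\mathcal M(\varepsilon,\delta)$ with $\liminf n_1v_n>0$.*

*Algorithm 1 attains the rate, and under (i) it satisfies (2).*

**Remark 2.** Formula (1) improves on $\varepsilon\delta$ in three ways.

- Each error is capped, and the caps are smaller by $\sqrt{\log n_1}$ than the usual errors of cell averages.
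- The error of $\hat w$ is capped at a level governed by $n_0$, although estimating $w$ requires the trial.
- The second term is at most $\delta^2$, however poor the regressions are. This uses the identity $\nu=E_P(wY\mid L)$, through which version (b) learns $\nu$ from the larger study.

### 4.3 Special case: no nuisance model is trusted.

Taking $\varepsilon=\delta=\infty$ gives $\mathcal B_n\asymp D/(n_1\log n_1)$.

**Corollary 1.** *Under Assumption 2, efficient estimation over all laws satisfying Assumption 1, in the sense of Theorem 2(ii), is possible if and only if*
$$
K=o(\sqrt{n_1}\log n_1)\qquad\text{and}\qquad KJ=o(n_0\log n_1/\sqrt{n_1}).
$$

For example, let $K$ be bounded and $n_0=n_1^2$. Cell averages estimate $\mu$ at rate $\sqrt{J/n_0}$ and $w$ at rate $1\wedge\sqrt{J/n_1}$. A product condition then allows $J=o(n_1)$, whereas Corollary 1 allows $J=o(n_1^{3/2}\log n_1)$. When $n_0\asymp n_1$, the gain is one factor of $\log n_1$, and the corollary shows that no more is available.

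For a small trial we can identify the risk exactly. Let $u_*\approx2.065$ maximize $u^2/\cosh u$.

**Theorem 3.** *Suppose Assumption 2 holds, $K\to\infty$ and $n_0/(n_1\log n_1)\to\infty$. In each of the two cases below,*
$$
\mathcal R_n(\infty,\infty)=\{1+o(1)\}\left[\frac{B_1}{4n_1}+\left(\frac{\Gamma D}{n_1\log D}\right)^2\right],
\qquad
\Gamma=\begin{cases}\dfrac{u_*^2B_1}{8\cosh u_*}\approx0.133\,B_1, & Jn_1/n_0\to0,\\[3mm] \dfrac{\pi B_0}{16}, & Jn_1/n_0\to\infty.\end{cases}
$$

In the first case, the excess risk comes from strata that are rare in the trial. In the second, it comes from exposure levels that are rare in the target study.

## 5. Discussion

With discrete covariates, the product conditions for this data integration problem are sufficient but not necessary, and Theorem 2 gives their sharp replacement.

The gain relies on ties between observations, so we claim none for continuous covariates. Necessity is proved for one regression radius and one weight radius, and the estimator in Theorem 2 is tuned using these radii. Assumption 1 bounds the true weights only from above, and a lower bound on $r$ could reduce the risk. The exact constant remains open when $n_0\asymp n_1$ or $Jn_1\asymp n_0$. All results are asymptotic, and we have not studied finite-sample performance.

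## Appendix A. The expansion and proof of Theorem 1

Constants in $\lesssim$ may depend on $B_0,B_1,\gamma,\eta$ and the bound on $n_1/n_0$. We analyze the ideal algorithm that has an unlimited independent supply of units in step 2. It can be coupled to Algorithm 1 so that they differ with probability exponentially small in $n_1$. Both outputs lie in $[0,1]$, so the difference is negligible. We repeatedly use
$$
2(\operatorname{Im}\sqrt z)^2=|z|-\operatorname{Re}z,\tag{4}
$$
whose right side is subadditive in $z$.

**Lemma A.1.** *Let $f$ be a filter of type $\sigma$ and $N\sim\mathrm{Poisson}(\lambda)$. Let $\tilde z$ be the filtered mean, with pilot $z_0$, of $N$ independent copies of $Z$. With $F(\lambda)=e^{-\eta\lambda}f((1-\eta)\lambda)$,*
$$
E\tilde z-EZ=F(\lambda)(z_0-EZ),\qquad
E(\tilde z-EZ)^2\lesssim E(Z-z_0)^2\left\{\frac1{1+\lambda}+\frac{e^{\sigma^2/4}}{(1+\lambda)^2}\right\}.
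$$

*Proof.* Taylor's formula gives $Eg(N)=F(\lambda)$, and the first claim follows by conditioning on $N$.

By (4), $\sigma|\operatorname{Im}\sqrt z|\le\sigma^2/8+|z|-\operatorname{Re}z$. Hence $|e^zf(z)|\le9e^{\sigma^2/8+|z|}$. Cauchy's estimate on $|z|=k$ and Stirling's formula give
$$|g(k)|\le9e^{\sigma^2/8}(1-\eta)^kk!\,(e/k)^k\lesssim e^{\sigma^2/8}/(k+1).$$
Given $N$, the mean squared error is
$$g(N)^2(z_0-EZ)^2+1\{N\ge1\}\{1-g(N)\}^2\operatorname{Var}(Z)/N.$$
Now use $E(N+1)^{-j}\lesssim(1+\lambda)^{-j}$ for $j=1,2$. ∎

Write $F_0(x)$, $F^\dagger(l)$ and $F_1(l)$ for the values of $F$ in steps 3, 4(b) and 5. Their arguments are $\tau_0p_x$, $\tau_0p_l$ and $\tau_1q_l$. Given the pilots,
$$\bar\mu:=E\tilde\mu=\mu+F_0\dot\mu .$$
The mean $\bar\nu:=E\nu^\dagger$ equals $\hat\nu$ in version (a). In version (b),
$$
\bar\nu-\nu=F^\dagger\dot\nu+(1-F^\dagger)E_P(\dot w\mu\mid L).\tag{5}
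$$
Put $\Lambda_j=e^{\sigma_j^2/4}$. Let $\Lambda^\dagger=1$ in version (a) and $\Lambda^\dagger=\Lambda_0$ in version (b).

**Lemma A.2.** *We have $\tilde\Psi_v-\Psi=\mathbb P_v\varphi_0+\mathbb Q_v\varphi_1+b_0+b_1+\xi$, where*
$$
b_0=-P(F_0\dot w\dot\mu),\qquad b_1=Q\{F_1\dot r\,(T\bar\mu-\bar\nu)\},
$$
*and, given the pilot fold,*
$$
n_1E\xi^2\lesssim (n_1/n_0)\|\dot w\|_P^2+\Lambda^\dagger\|\dot r\|_Q^2+\Lambda_0\Lambda_1U .
$$

*Proof.* Condition on the pilot fold throughout. Let $e(x)=E(\tilde\mu-\mu)^2(x)$ and $\omega=r+\hat r^2$. Then $\omega$ is bounded, $\dot r^2\lesssim\omega$, and $\omega q_x\lesssim p_x+\hat r^2q_x$. Lemma A.1 gives
$$
Pe+Q(\omega e)\lesssim\Lambda_0U.\tag{6}
$$
Let $G=E\,T\{(\tilde\mu-\nu^\dagger)^2\}$. Then $G\lesssim\Lambda^\dagger+Te\lesssim\Lambda_0$, so
$$
Q(\dot r^2G)\lesssim\Lambda^\dagger\|\dot r\|_Q^2+\Lambda_0U.\tag{7}
$$
Applying Lemma A.1 conditionally on the retained target units gives
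$$
E(\tilde\nu-T\tilde\mu)^2(l)\lesssim G(l)\{(1+n_1q_l)^{-1}+\Lambda_1(1+n_1q_l)^{-2}\}.\tag{8}
$$
By (6), (8) and Jensen's inequality, $EQ\{\omega(\tilde\nu-\nu)^2\}\lesssim\Lambda_0\Lambda_1U$.

The two integrands in step 6 differ from $\varphi_0+\Psi$ and $\varphi_1$ by
$$
\dot w(Y-\mu)-\hat w(\tilde\mu-\mu)+(\tilde\nu-\nu)
\quad\text{and}\quad
\dot r(\mu-\nu)+\hat r(\tilde\mu-\mu)-\hat r(\tilde\nu-\nu).
$$
Their expected squared norms under $P$ and $Q$ are at most constant multiples of $\|\dot w\|_P^2+\Lambda_0\Lambda_1U$ and $\|\dot r\|_Q^2+\Lambda_0\Lambda_1U$. Fold $v$ is independent of both functions, so their centered averages obey the bound claimed for $\xi$.

It remains to treat the conditional bias of $\tilde\Psi_v$ given the retained units. Since $P(w\tilde\mu)=Q(rT\tilde\mu)$ and $P\tilde\nu=Q(r\tilde\nu)$, this bias is $R_0+R_1$, where
$$
R_0=P\{\dot w(\mu-\tilde\mu)\},\qquad R_1=Q\{\dot r(T\tilde\mu-\tilde\nu)\}.
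$$
Lemma A.1 gives $ER_j=b_j$. Poisson sampling makes distinct cells independent, so
$$
\operatorname{Var}R_0\le\sum_xp_x^2\dot w^2e\lesssim(\|\dot w\|_P^2+\Lambda_0U)/n_0 .
$$
Given the retained target units, the terms of $R_1$ are independent across strata. By (8), its expected conditional variance is at most a constant times $\{Q(\dot r^2G)+\Lambda_0\Lambda_1U\}/n_1$.

The conditional mean of $R_1$ is $\sum_lq_l\dot rF_1(T\tilde\mu-\nu^\dagger)$, again a sum of independent terms. Since $|F_1|\le9e^{-\eta\tau_1q_l}$, its variance is at most
$$\sum_lq_l^2F_1^2\dot r^2G\lesssim Q(\dot r^2G)/n_1.$$
Now apply (7). ∎

**Proof of Theorem 1.** Default filters satisfy $0\le F_j\le1$ and $F_j\lesssim\rho_j$. Also $T\bar\mu-\hat\nu=T(F_0\dot\mu)-\dot\nu$. Thus (ii) controls $b_0+b_1$, and (i) controls $\xi$. Averaging over folds proves (2) before truncation.

Truncation is a contraction, so it suffices to show that $\Psi+\mathbb P\varphi_0+\mathbb Q\varphi_1$ is within $o_p(n_1^{-1/2})$ of $[0,1]$. If $\Psi\wedge(1-\Psi)\ge n_1^{-1/4}$, this follows from Chebyshev's inequality. Otherwise the linear term is itself $o_p(n_1^{-1/2})$, because the three representations of $\Psi$ give $P\varphi_0^2+Q\varphi_1^2\lesssim\Psi\wedge(1-\Psi)$. Asymptotic normality follows from Lindeberg's theorem. ∎

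## Appendix B. Upper bounds in Theorems 2 and 3

Let $\hat p,\hat q$ be frequencies in the pilot fold, which has $n'=\eta n_1$ trial units. Define the *frequency weights*
$$
\hat r=B_1\wedge\frac{\hat p_l}{\hat q_l+1/n'},\qquad \hat w=B_0\wedge\frac{\hat r\hat q_x}{\hat p_x},
$$
with $\hat w=B_0$ if $\hat p_x=0$.

**Lemma B.1.** *Under Assumption 2, these weights satisfy $EU\lesssim D/n_1$ and*
$$(n_1/n_0)E\|\dot w\|_P^2+E\|\dot r\|_Q^2\lesssim\sqrt{D/n_1}.$$

*Proof.* For nonnegative numbers with $\alpha\le B\beta$, checking the two branches of the minimum gives
$$|\beta\{B\wedge(\hat\alpha/\hat\beta)\}-\alpha|\le|\hat\alpha-\alpha|+B|\hat\beta-\beta|.$$
An empirical law on $k$ points has expected $\ell_1$ error at most $\sqrt{k/n}$. Hence $EQ|\dot r|\lesssim\sqrt{K/n_1}$, and then $EP|\dot w|\lesssim\sqrt{KJ/n_1}$. The errors are bounded, so the displayed claim follows.

Next, $E(\hat q_l+1/n')^{-1}\le1/q_l$. Therefore $E\hat r^2\le B_1r$ and $E\hat r^2q_x\le B_0B_1p_x$, which gives $EU\lesssim KJ/n_0+K/n_1$. ∎

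**Upper bound in Theorem 2.** Use default filters with $\sigma_0^2=\sigma_1^2=(\gamma/2)\log n_1$, so that $\Lambda_0\Lambda_1=n_1^{\gamma/4}$. If $\delta>n_1^{-\gamma/4}$, replace the given weights by the frequency weights. Lemma A.2 then gives $n_1E\xi^2\lesssim n_1^{-\gamma/4}$, by Lemma B.1 if the weights were replaced and by (3) if not.

For the bias, note that $PF_0\lesssim\kappa_0^2$, $PF^\dagger\lesssim\kappa_0^2$ and $QF_1\lesssim\kappa_1^2$. For bounded $h,h'$, the Cauchy–Schwarz inequality gives
$$
P(F_0|hh'|)\le\{P(F_0h^2)\,P(F_0h'^2)\}^{1/2}\lesssim(\|h\|_P\wedge\kappa_0)(\|h'\|_P\wedge\kappa_0).\tag{9}
$$
The same holds with $F^\dagger$ in place of $F_0$, and with $(Q,F_1,\kappa_1)$ in place of $(P,F_0,\kappa_0)$. If the weights were replaced, then $\delta\ge\kappa_0\vee\kappa_1$, and we use only their boundedness. In all cases, $|b_0|\lesssim(\delta\wedge\kappa_0)(\varepsilon\wedge\kappa_0)$.

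If $\delta\ge\varepsilon\wedge\kappa_1$, use version (a). Then $\|T\bar\mu-\hat\nu\|_Q\le2\varepsilon$, so $|b_1|\lesssim(\delta\wedge\kappa_1)(\varepsilon\wedge\kappa_1)$. This equals the second term of (1).

If $\delta<\varepsilon\wedge\kappa_1$, use version (b). The given weights are in use, and the second term of (1) is $\delta^2$. Strata with $r<1/(2B_1)$ have $|\dot r|\ge1/(2B_1)$. Their $Q$-mass, and hence their contribution to $b_1$, is $O(\delta^2)$. On the other strata, $q_l\lesssim p_l$ and $q_x\lesssim p_x$. By (5) and (9), their contribution is at most a constant times
$$
P(F_0|\dot r\dot\mu|)+P(F^\dagger|\dot r\dot\nu|)+P|\dot r\dot w|\lesssim(\delta\wedge\kappa_0)(\varepsilon\wedge\kappa_0)+\delta^2 .
$$
Thus $|b_0|+|b_1|\lesssim\mathcal B_n$. This proves the upper bound. Under (i), it also gives (2) and (ii), as in the proof of Theorem 1. ∎

**Upper bound in Theorem 3.** Use version (a) with $\hat\mu=\hat\nu=1/2$, $\hat w=B_0/2$ and the frequency weight $\hat r$. Write $\beta_n=D/(n_1\log D)$ and $t_j=(1-\eta)\tau_j$.

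One stage will use the default filter with $\sigma^2=4\eta\log D$. The other will use a special filter with $\sigma^2=4(1-2\eta)\log D$. Then $\Lambda_0\Lambda_1=D^{1-\eta}$, and Lemmas A.2 and B.1 give
$$
E\xi^2=o(n_1^{-1})+O(D^{2-\eta}/n_1^2)=o(n_1^{-1}+\beta_n^2).\tag{10}
$$
Also $\operatorname{Var}(\mathbb P\varphi_0)=o(n_1^{-1})$, and $Q\varphi_1^2\le Q(r^2)/4\le B_1/4$.

*Case $Jn_1/n_0\to\infty$.* In step 3 use
$$
f(z)=-\frac{\pi\cos\sqrt{\sigma_0^2z+\pi^2/4}}{\sigma_0^2z}.
$$
This function is entire and $f(0)=1$. The filter bound follows from (4) when $|\sigma_0^2z|\ge1$, and from the maximum principle otherwise, since $\pi e<9$.

We have $p_x|F_0|\le\pi/(\sigma_0^2t_0)$ and $|\dot w\dot\mu|\le B_0/4$. So $b_0$, which is nonrandom, satisfies
$$
|b_0|\le\frac{\pi B_0KJ}{4\sigma_0^2t_0}=\{1+O(\eta)\}\Gamma\beta_n .
$$
Finally, $|b_1|\lesssim K/(n_1\log D)=o(\beta_n)$.

*Case $Jn_1/n_0\to0$.* Now step 3 uses the default filter, so $|b_0|\lesssim KJ/(n_0\log D)=o(\beta_n)$ and $|T\bar\mu-1/2|\le1/2$.

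Reset $\hat r(l)$ to zero when $\hat p_l<(\log n_1)^4/n_1$. This does not increase $U$. It increases $\|\dot r\|_Q^2$ by at most $B_1\{\sum_l|\hat p_l-p_l|+K(\log n_1)^4/n_1\}$, so (10) still holds. In step 5 use
$$
f_l(z)=\frac{\cos(\sigma_1\sqrt{z-c_l})}{\cosh(\sigma_1\sqrt{c_l})},\qquad c_l=\frac{(1-\eta)t_1\hat p_l}{B_1}.
$$
By (4) this is a filter, and $|f_l|\le1$ on $[0,\infty)$. Write $b_1=b'+b''$, where
$$
b'=-\sum_lp_lF_1(T\bar\mu-\tfrac12),\qquad b''=\sum_lq_l\hat rF_1(T\bar\mu-\tfrac12).
$$
Markov's inequality gives $\Pr\{\hat r(l)>0\}\le B_1n_1q_l/(\log n_1)^4$. Since $|F_1|\le e^{-\eta\tau_1q_l}$, Minkowski's inequality yields
$$(Eb''^2)^{1/2}\lesssim K/\{n_1(\log n_1)^2\}=o(\beta_n).$$

On the event $|\hat p_l-p_l|\le\eta p_l$, we have $t_1q_l\ge c_l$. On that event,
$$
p_l|F_1|\le\frac{B_1c_l}{(1-\eta)^2t_1\cosh(\sigma_1\sqrt{c_l})}\le\frac{B_1u_*^2}{(1-\eta)^2t_1\sigma_1^2\cosh u_*}.
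$$
By Chernoff's bound, $p_l$ times the indicator of the complementary event has $L_2$ norm $O(1/n_0)$. Since $K/n_0=o(\beta_n)$, we obtain $(Eb'^2)^{1/2}\le\{1+O(\eta)+o(1)\}\Gamma\beta_n$. Moreover, $b'$ depends only on the target sample, so it is uncorrelated with $\mathbb Q\varphi_1$.

In both cases, the risk is at most $\{1+O(\eta)+o(1)\}\{B_1/(4n_1)+\Gamma^2\beta_n^2\}$. Let $V\to\infty$ after $n_1\to\infty$. ∎

## Appendix C. Lower bounds

### C.1 A sign that Poisson counts cannot detect.

Write $\mathrm{po}_k(\lambda)=e^{-\lambda}\lambda^k/k!$, and fix $\eta\in(0,1/10)$.

**Lemma C.1.** *For $i\in\{0,1\}$ and all large $\sigma$, there is a random pair $(\lambda,s)\in(0,\infty)\times\{\pm1\}$ with the following properties.*

*(a) $E\lambda^2\lesssim\sigma^{-4}$ and $Ee^{\eta\lambda/2}\lesssim1$.*

*(b) If $i=0$, then $\lambda\ge u_*^2/\sigma^2$ and $\lim_{\sigma\to\infty}Es\ge1/\cosh u_*$. If $i=1$, then $\lim_{\sigma\to\infty}\sigma^2E(s\lambda)\ge\pi$.*

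*(c) $\displaystyle\sum_{k>i}k\,\frac{[E\{s\,\mathrm{po}_k(\lambda)\}]^2}{E\,\mathrm{po}_k(\lambda)}\lesssim e^{-(1-4\eta)\sigma^2/4}$.*

*Proof.* Let $W(y)=\{\sin(\eta\sqrt y/8)/(\eta\sqrt y/8)\}^8$. For $|t|\le1-\eta$, the entire function $h(y)=W(y)\cos(t\sqrt y)$ satisfies $h(0)=1$ and $|h(y)|\lesssim(1+|y|)^{-4}e^{|\operatorname{Im}\sqrt y|}$. Integrate
$$
\frac{h(z^2+u_*^2)}{(z^2+u_*^2)\sin z}\quad(i=0),\qquad\qquad \frac{z^2h(z^2-\pi^2/4)}{(z^2-\pi^2/4)\sin z}\quad(i=1)
$$
over the circles $|z|=(k+\tfrac12)\pi$. On these circles $|\sin z|\gtrsim e^{|\operatorname{Im}z|}$, so by (4) the integrals tend to zero. Summing residues gives
$$
\sum_j\omega_j\cos(t\sqrt{y_j})=1\qquad\text{for }|t|\le1-\eta,\tag{11}
$$
with the following nodes and weights:
$$
\begin{aligned}
i=0:&\quad y_j=u_*^2+j^2\pi^2,&&\omega_j=(-1)^ju_*\sinh(u_*)\,W(y_j)/y_j,&&j\in\mathbb Z;\\
i=1:&\quad y_j=(j^2-\tfrac14)\pi^2,&&\omega_j=(-1)^{j+1}4\pi j^2\,W(y_j)/y_j,&&j\ge1.
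\end{aligned}
$$
In both cases $\sum_j|\omega_j|y_j^2<\infty$. Put $Z=\sum_j|\omega_j|y_j^{-i}$. We have $0\le W(y_j)\le1$ and
$$\sum_{j\in\mathbb Z}\frac{u}{u^2+j^2\pi^2}=\coth u,\qquad \sum_{j\ge1}\frac{j^2}{(j^2-1/4)^2}=\frac{\pi^2}4.$$
Hence $Z\le\cosh u_*$ for $i=0$, and $Z\le1/\pi$ for $i=1$.

Define $(\lambda,s)$ as a mixture. With probability $1-\sigma^{-4}$, draw $j$ with probability proportional to $|\omega_j|y_j^{-i}e^{-\eta y_j/\sigma^2}$, and set $\lambda=y_j/\sigma^2$ and $s=\operatorname{sign}\omega_j$. Otherwise let $\lambda-1$ be exponential with rate $\eta$, and let $s$ be an independent fair sign. Property (a) is immediate. Property (b) holds because $\sigma^{2i}E(s\lambda^i)\to\sum_j\omega_j/Z=1/Z$.

For (c), put $a_k=\sum_j\omega_j\,\mathrm{po}_k\{(1+\eta)y_j/\sigma^2\}$. For $|z|<1$, let $\zeta=(1-z)(1+\eta)/\sigma^2$. The Gaussian integral and (11) give
$$
\sum_ka_kz^k-1=\sum_j\omega_je^{-\zeta y_j}-1=\frac1{\sqrt{4\pi\zeta}}\int_{|t|>1-\eta}e^{-t^2/(4\zeta)}\Big\{\sum_j\omega_j\cos(t\sqrt{y_j})-1\Big\}dt .
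$$
Now $\operatorname{Re}\{1/(1-z)\}\ge1/2$ and $(1-\eta)^2/(1+\eta)\ge1-3\eta$. So the modulus of the right side is $O(|1-z|^{-1/2}e^{-(1-3\eta)\sigma^2/8})$. The integrals of $|1-z|^{-1/2}$ over circles stay bounded as the radius increases to one. Cauchy's formula therefore gives $|a_k|\lesssim e^{-(1-3\eta)\sigma^2/8}$ for $k\ge1$.

We have $e^{-\eta\lambda}\mathrm{po}_k(\lambda)=(1+\eta)^{-k}\mathrm{po}_k\{(1+\eta)\lambda\}$ and $\mathrm{po}_k(\lambda)/\lambda=\mathrm{po}_{k-1}(\lambda)/k$. It follows that
$$|E\{s\,\mathrm{po}_k(\lambda)\}|\lesssim(1+\eta)^{-k}|a_{k-i}|\qquad(k>i).$$
The exponential component ensures that $E\,\mathrm{po}_k(\lambda)\gtrsim\sigma^{-4}(1+\eta)^{-k}$. Summing over $k$ proves (c). ∎

We use (c) as follows. For an unknown $\chi\in\{\pm1\}$, a *block* draws $(\lambda,s)$, reports $k\sim\mathrm{Poisson}(\lambda)$, and also reveals $\chi s$ with probability $\pi_k$. Suppose that $\pi_k=0$ for $k\le i$ and that $\pi_k\le\beta k$.

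The inequality $(\sqrt x-\sqrt y)^2\le(x-y)^2/(x+y)$ bounds the squared Hellinger distance between the two laws of a block by $2\beta$ times the sum in (c). From now on take
$$\sigma^2=4\log D/(1-5\eta).$$
For $d$ independent blocks, with $d\beta\lesssim D$ and $D\to\infty$, we conclude that
$$
\text{the laws under }\chi=1\text{ and }\chi=-1\text{ have total variation distance }o(1).\tag{12}
$$

### C.2 Two families of laws.

We specify unnormalized masses, again written $p$ and $q$, and obtain $(P,Q)$ by normalizing. Outcomes are binary. The statistician sees Poisson samples with intensities $\tau_0p$ and $\tau_1q$, where now $\tau_j=(1+\eta)n_j$. Both total masses will be at least one and equal to $1+o_p(1)$. With probability tending to one, the data therefore contain random samples of sizes $n_0$ and $n_1$ from $(P,Q)$.

Put $B=1$ for Theorem 2 and $B=(1-\eta)B_1$ for Theorem 3. The first two strata are as follows.

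- Stratum 1 has two cells, with $Y=0$ and $Y=1$. Their target masses are both $1/2$. Their trial masses are $(1/2-\theta)/B$ and $(1/2+\theta)/B$, where $|\theta|\le H/\sqrt{n_1}$.
- Stratum 2 has target mass zero and trial mass $1-1/B$.

The constant $H$ is small for Theorem 2 and large for Theorem 3. For Theorem 2 the pilots are $\hat w=\hat r=1$ and $\hat\nu=1/2$, with $\hat\mu=\mu$ except on the light cells defined below.

By passing to subsequences, we may assume that either $\mathcal B_n=o(n_1^{-1/2})$ or $\mathcal B_n\gtrsim n_1^{-1/2}$. In the first case, use no further strata and put $\Delta=0$. In the second case $D\gtrsim\sqrt{n_1}$, so $\sigma^2\asymp\log n_1$, and we use one of the two families below.

For Theorem 2, use Family I if the second term of (1) is the larger, and Family II otherwise. For Theorem 3, use Family I in the first case and Family II in the second. With these choices the number $d$ of blocks tends to infinity. Chebyshev's inequality then gives $\sum\lambda\lesssim d/\sigma^2$ with probability tending to one. Write
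$$\Xi=\sum_{l\ge3}p_l\{\nu(l)-\tfrac12\},$$
and let $c>0$ be a sufficiently small constant.

**Family I: rare strata.** For Theorem 2, take
$$d=\lfloor cK(1\wedge\delta/\kappa_1)^2\rfloor,\qquad a_\mu=1\wedge\{\varepsilon/(\delta\wedge\kappa_1)\}.$$
For Theorem 3, take $d=K-2$ and $a_\mu=1$.

Give each of $d$ strata an independent pair $(\lambda,s)$ from Lemma C.1 with $i=0$. Each stratum has two cells, labelled $m=\pm1$, with $\mu=(1+a_\mu m)/2$. Its target mass is $p_*=Bu_*^2/(\sigma^2\tau_1)$, divided equally between the cells. Its trial mass is $\lambda/\tau_1$, placed entirely on $m=\chi s$. Then $w\le2$ and $r\le B\{1+o_p(1)\}$, so Assumption 1 holds with probability tending to one.

The target data do not depend on $(\lambda,s,\chi)$. The trial data form $d\le D$ blocks with $\pi_k=1\{k\ge1\}$, so (12) applies. Also $\Xi=\chi\Delta+o_p(n_1^{-1/2})$, where
$$\Delta=d\,p_*a_\mu\,Es/2 .$$

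For Theorem 2, these strata have mass $O\{c(\delta\wedge\kappa_1)^2\}$ under both laws. The weight errors are therefore $O(\sqrt c\,\delta+|\theta|)$, and $\|\dot\nu\|_Q=O(\sqrt c\,\varepsilon+|\theta|)$. Hence $(P,Q)\in\mathcal M(\varepsilon,\delta)$ with probability tending to one, and
$$\Delta\gtrsim(\delta\wedge\kappa_1)(\varepsilon\wedge\delta\wedge\kappa_1).$$

**Family II: rare exposure levels.** For Theorem 2, take
$$a_\mu=c(1\wedge\varepsilon/\kappa_0),\qquad a_w=c(1\wedge\delta/\kappa_0),\qquad h=1.$$
For Theorem 3, take $a_\mu=a_w=1$ and $h=(1-\eta)B_0/2$. Put $\alpha=1/(\tau_0+2h\tau_1)$ and $\iota=1/\log n_1$.

Each stratum $l\ge3$ has one cell with $\mu=1/2$ and mass $\iota/K$ in both studies. Its other $J-1$ cells are *light*, so there are $d=(K-2)(J-1)$ light cells in all. Give each light cell an independent pair $(\lambda,s)$ from Lemma C.1 with $i=1$, and an independent fair sign $s'$. With $s''=\chi ss'$, set
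$$
p_x=\alpha\lambda,\qquad q_x=h\alpha\lambda(1+a_ws''),\qquad \mu(x)=(1+a_\mu s')/2,\qquad\hat\mu(x)=1/2 .
$$

Let $S_l=\alpha\sum_m\lambda$ be the light target mass of stratum $l$. By Lemma C.1(a), for a constant $C$,
$$
\Pr(\max_lS_l>\iota^2/K)\le K\exp\{CJ-\eta\iota^2/(2K\alpha)\}.
$$
This tends to zero, because $J\le n_1^{-\gamma}n_0/K$ and $n_0/K\gtrsim n_1^\gamma$. Since $|p_l-q_l|\lesssim a_wS_l$, outside this event we have $p_l/q_l=1+O(a_w\iota)$ uniformly in $l\ge3$, and Assumption 1 holds. Furthermore,
$$
\Xi=\frac{h\alpha a_\mu}2\sum_l\frac{p_l}{q_l}\sum_m\lambda(s'+a_w\chi s)=\chi\Delta+o_p(n_1^{-1/2}+\Delta),
\qquad \Delta=\frac{d\,h\alpha a_\mu a_w\,E(s\lambda)}2 .
$$
Indeed, replacing $p_l/q_l$ by one costs $O_p(\iota\Delta)$. The resulting sum has standard deviation $O(\alpha\sqrt d)=o(n_1^{-1/2})$.

For Theorem 2, $\sum_lS_l\lesssim\kappa_0^2$. The regression errors are thus $O(a_\mu\kappa_0+|\theta|)$. The weight errors are $O(a_w\kappa_0+|\theta|)$, because $\sum_{l\ge3}(p_l-q_l)^2/q_l\lesssim a_w^2\sum_lS_l$. Hence $(P,Q)\in\mathcal M(\varepsilon,\delta)$ with probability tending to one, and
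$$\Delta\gtrsim(\delta\wedge\kappa_0)(\varepsilon\wedge\kappa_0).$$

To verify (12), generate a light cell from $k\sim\mathrm{Poisson}(\lambda)$ points. Each point is a trial candidate with probability $\beta=2h\tau_1\alpha$, and a target unit otherwise. Candidates enter the trial with probability $(1+a_ws'')/2$.

Target units depend only on $s'$, and candidates only on $s''$. Each of these signs, taken alone, is fair and independent of $(\lambda,s)$. So $\chi s$ is needed only when both kinds of point occur. That event has probability zero for $k\le1$, and at most $\beta k$ in general. The data are therefore a randomized function of $d$ blocks with $d\beta\lesssim D$, and (12) applies.

### C.3 Completion of the proofs of Theorems 2 and 3.

In every case the law belongs to the model with probability tending to one, and
$$
\Psi-\tfrac12=\theta+\chi\Delta+o_p(n_1^{-1/2}+\Delta).
$$
When a family is used, $\Delta\gtrsim\mathcal B_n$ for Theorem 2. For Theorem 3, Lemma C.1(b) and the two formulas for $\Delta$ give
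$$\Delta\ge\{1-O(\eta)-o(1)\}\,\Gamma D/(n_1\log D).$$

Let $\chi$ be a fair sign. Independently, let $\theta$ have density proportional to $\cos^2\{\pi\sqrt{n_1}\,\theta/(2H)\}$ on $|\theta|\le H/\sqrt{n_1}$. Take any estimator with maximal risk $R$. Put $\ell=H/\sqrt{n_1}+\Delta$, and let $Z$ be $\hat\Psi-1/2$ truncated to $[-\ell,\ell]$, with $Z=0$ if the Poisson samples are too small. Then
$$
\{E(Z-\theta-\chi\Delta)^2\}^{1/2}\le\sqrt R+o(\ell).
$$
By (12), replacing the law of $(\theta,\text{data})$ under $\chi=-1$ by its law under $\chi=1$ changes this expectation by $o(\ell^2)$. After the replacement, the expectation equals $E_{\chi=1}(Z-\theta)^2+\Delta^2$.

The van Trees inequality (Gill and Levit, 1995) bounds the first term below by the reciprocal of the sum of the average Fisher information and the prior information. Only stratum 1 depends on $\theta$. Its Fisher information is $4\tau_1/\{B(1-4\theta^2)\}$, and the prior information is $\pi^2n_1/H^2$. Thus
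$$
R\ge\{1-o(1)\}\left[\frac1{n_1\{4(1+\eta)/B+\pi^2/H^2\}}+\Delta^2\right].
$$
This proves the lower bound in Theorem 2. Letting $H\to\infty$ and $\eta\to0$ proves the lower bound in Theorem 3.

It remains to show that (ii) implies (i) in Theorem 2. Suppose (ii) holds but $\mathcal B_n\gtrsim n_1^{-1/2}$ along a subsequence. Use the construction above with $\theta=0$. With probability tending to one, stratum 1 ensures that $n_1v_n\ge1/5$, while $n_1v_n$ is always bounded above. Hence $\chi(\Psi-1/2)\ge c'\sqrt{v_n}$ with probability tending to one, for some $c'>0$.

Convergence along every sequence in (ii) implies uniform convergence over laws with $n_1v_n\ge1/5$. So under each value of $\chi$,
$$\liminf\Pr\{\chi(\hat\Psi-1/2)>0\}\ge\Pr\{N(0,1)>-c'\}>1/2 .$$
This contradicts (12). ∎

## References

Athey, S., Chetty, R., Imbens, G. W., and Kang, H. (2019). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. NBER Working Paper 26463.

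Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bonvini, M., Kennedy, E. H., Dukes, O., and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39.

Chen, J. and Ritzwoller, D. M. (2023). Semiparametric estimation of long-term treatment effects. *Journal of Econometrics*, 237.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 21.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1.

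Gu, Y., Yin, Q., Cai, T., and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Ma, C., Zhu, B., Jiao, J., and Wainwright, M. J. (2021). Minimax off-policy evaluation for multi-armed bandits. arXiv:2101.07781.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016). Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences*, 113.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

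Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Teh, A. and Polyanskiy, Y. (2023). Comparing Poisson and Gaussian channels (extended). arXiv:2306.16735.

Wen, L. and Sarvet, A. L. (2025). Estimating average treatment effects when treatment data are absent in a target study. arXiv:2509.22543.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
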